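# A 0.387-Approximation for Stochastic Submodular Maximization with Performance-Dependent Item Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive maximization of a monotone lattice-submodular function under a budget, when the random state of an item determines both its contribution and its cost. Fukunaga et al. (2019) gave a pseudo-polynomial time algorithm with ratio $0.110$, and Yang et al. (2022) improved this to $0.196$. We obtain the ratio $(e-1)/(2e-1)-\epsilon\approx0.387-\epsilon$ in pseudo-polynomial time, with no extra budget and no new assumption. The guarantee holds whether or not a policy may risk overflowing the budget. For linear objectives the ratio becomes $1-1/e-\epsilon$, which improves the ratio $1/2-\epsilon$ of Ma for the correlated stochastic knapsack problem.

## 1 Introduction

In stochastic submodular maximization, items are selected one by one, and each selected item reveals a random state on which the utility depends. Often the state also determines what the item costs. A recommended article informs a reader more, and takes more time, when more of it is read. A batch of data sent for labeling is more useful, and more expensive, when more of it is processed. Fukunaga et al. (2019) modeled such tasks as the *correlated stochastic submodular maximization problem* (CSSMP) and gave a $(1-e^{-1/4})/2$-approximation. The best published ratio we know is $(1-e^{-1/2})/2$, due to Yang et al. (2022).

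This paper raises the ratio to $\alpha-\epsilon$ for every fixed $\epsilon>0$, where
$$\alpha=\frac{e-1}{2e-1}>0.387 .$$
Like the two earlier algorithms, ours runs in pseudo-polynomial time, respects the budget exactly, and is compared with the best adaptive policy.

The earlier algorithms round a relaxation indexed by the budget spent so far. The strongest of these relaxations has a gap of two even for linear objectives (Ma 2018). Our relaxation is indexed by a coarse description of the *whole history*. We show that, after a small loss, a run of an optimal policy has a description of $O_\epsilon(\log C)$ bits, where $C$ is the budget. The descriptions therefore form a tree of pseudo-polynomial size. Along each path of this tree we can account separately for diminishing returns and for items that have been used up.

Our contributions are the following.

- We construct a tree of size $nB\cdot C^{O_\epsilon(1)}$, for $n$ items with $B$ states, that contains almost all of the value of an optimal policy (Theorem 1).
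- We optimize approximately over flows in the tree and round them almost without loss (Theorems 2 and 3). This gives the ratio $\alpha-\epsilon$ (Theorem 4).
- We derive a $(1-1/e-\epsilon)$-approximation for the correlated stochastic knapsack problem (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 give the two phases of the algorithm. Section 6 treats linear objectives, and Section 7 concludes.

## 2 Related Work

For linear objectives with correlated rewards and costs, Gupta et al. (2011) obtained the ratio $1/8$, and Ma (2018) obtained $1/2-\epsilon$ in pseudo-polynomial time. Fukunaga et al. (2019) combined the relaxation of Gupta et al. with the stochastic continuous greedy algorithm of Asadpour and Nazerzadeh (2016) and a contention resolution scheme. Yang et al. (2022) used Ma's relaxation instead and allowed selections that may overflow. They also allowed a partition constraint, which we do not treat. Tang (2021) studied further side constraints. Since CSSMP contains maximum coverage, a constant ratio above $1-1/e$ is NP-hard to achieve (Feige 1998).

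Several of our tools come from other work.

- Grouping items into blocks and discretizing small costs go back to Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013), whose near-optimal policies use extra budget.
- We prevent some repeated selections by color-coding (Alon, Yuster, and Zwick 1995). We pay for the others with the exponential prices of online allocation (Mehta et al. 2007; Buchbinder, Jain, and Naor 2007).
- Lemma 3 combines those prices with the greedy analysis of Fisher, Nemhauser, and Wolsey (1978). It is an upper linearization in the spirit of Pedramfar and Aggarwal (2024). Rohwedder and Zenklusen (2026) use lifted linear programs and round-or-cut for general submodular Markov decision processes, with nonconstant ratios.
- Simulating an item that cannot be selected appears in Yang et al. (2022). Our use of the FKG inequality follows Fukunaga et al. (2019).

## 3 Setting

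Let $I=\{1,\dots,n\}$ and $[B]=\{0,\dots,B\}$, and let $\chi_i$ be the $i$th unit vector. The objective $f\colon[B]^I\to\mathbb R_+$ is given by a value oracle. It is monotone and *lattice-submodular*, that is, $f(r)+f(r')\ge f(r\vee r')+f(r\wedge r')$. Subtracting a constant, we assume $f(0)=0$. Write $f(a\mid r)=f(r\vee a)-f(r)$. Applying the two properties to $r\vee a$ and $r'$ gives
$$f(a\mid r)\ge f(a\mid r')\qquad\text{whenever } r\le r'.\tag{1}$$

Item $i$ has a state $\theta(i)\in\{1,\dots,B\}$, drawn independently from a known distribution $p_i$. In state $j$ it costs $c_i(j)\in\mathbb Z_+$, and we put $c_i(0)=0$. The budget is an integer $C$, and we may assume $C\ge2$. As in Fukunaga et al. and Yang et al., better states cost more.

**Assumption 1.** *$c_i(1)\le\dots\le c_i(B)$ for every $i\in I$.*

**Adaptive policy.** A policy selects distinct items one at a time and observes the state of each. Selections are irrevocable. We consider two models.

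- In the *safe model* of Fukunaga et al., item $i$ may be selected only if $c_i(B)$ is at most the remaining budget.
- In the *overflow model*, any item may be selected. If its cost exceeds the remaining budget, it contributes nothing and no further selection is allowed.

The value $f_{\rm avg}(\pi)$ of a policy $\pi$ is the expectation of $f(\bigvee_i\theta(i)\chi_i)$, where $i$ ranges over the contributing items. Let $\pi^*$ be an optimal policy and let $\mathrm{OPT}=f_{\rm avg}(\pi^*)$. In the safe model we delete items with $c_i(B)>C$. In the overflow model we truncate costs at $C+1$.

**Parameters and tools.** We write $\log$ for $\log_2$. Fix $\epsilon\le1/20$ with $1/\epsilon$ an integer, and set
$$\gamma=\epsilon/20,\qquad b=1/(\gamma\epsilon),\qquad\eta=1/(30b).$$

**Lemma 1** (Fortuin, Kasteleyn, and Ginibre 1971). *If $\zeta\in[B]^I$ has independent components and $h,h'$ are non-increasing functions, then $\mathbb E[h(\zeta)h'(\zeta)]\ge\mathbb E[h(\zeta)]\,\mathbb E[h'(\zeta)]$.*

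**Lemma 2.** *If $Z$ is a sum of independent variables in $[0,\Delta]$ and $\mathbb E[Z]\le M$, then $\Pr[Z>(1+\gamma)M+b\Delta]\le\epsilon/4$.*

*Proof.* The variance is at most $\Delta M$. Chebyshev's inequality gives the bound $\Delta M/(\gamma M+b\Delta)^2\le1/(4\gamma b)$. □

## 4 Continuous Optimization Phase

This section defines the tree and a continuous problem on it, relates them to $\pi^*$, and computes a solution.

### 4.1 Tree of Coarse Histories

For an integer $k\ge0$, the *load* of item $i$ at *level* $k$ is
$$\mu_i(k)=\mathbb E[\min\{c_i(\theta(i))/2^k,1\}].$$
The item is *heavy* at level $k$ if $\mu_i(k)>\epsilon$, and *light* otherwise. Its *class* $d(i)$ is the largest level at which it is heavy, or $-1$ if there is none. Thus $i$ is heavy exactly at the levels $k\le d(i)$, and $d(i)\le\log(2C/\epsilon)$. For each item $i$ and each $r\ge1$, we draw an independent uniform *color* $\kappa_r(i)\in\{1,\dots,2^r/\epsilon\}$.

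The tree alternates between *decision nodes* and *moves*. A decision node $u$ has a level $k_u$, a *clock* $t_u$, and a *length*. All three are zero at the root.

**Moves.** For each $k$ with $k_u\le k\le\log C$, node $u$ has the following moves of level $k$.

- There is one *light move*.
- For each class $d$ with $k\le d\le\log(2C/\epsilon)$, let the *rank* $r$ be one plus the number of heavy moves of class $d$ above $u$. There is one *heavy move* of class $d$ for each $a\in\{1,\dots,2^r/\epsilon\}$. Item $i$ *matches* it if $d(i)=d$ and $\kappa_r(i)=a$.

For such a move $v$, put
$$k_v=k,\qquad\Delta_v=2^k,\qquad C_v=C-t_u-12b(\Delta_v-1).$$
We think of $C_v$ as a cautious estimate of the remaining budget. An item is *blocked* at $v$ if it matches a heavy move strictly above $v$. The set $A_v$ consists of the unblocked items $i$ that satisfy two conditions:

- $i$ matches $v$ if $v$ is heavy, and $i$ is light at level $k_v$ if $v$ is light;
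- $i$ passes the *budget test*, which is $c_i(B)\le C_v$ in the safe model and $\Delta_v-1\le C_v$ in the overflow model.

**Outcomes.** The children of $v$ are decision nodes of level $k_v$, called its *outcomes*. A state $j$ of $i\in A_v$ is *visible* at $v$ if $v$ is heavy or $c_i(j)\ge\Delta_v$. Otherwise it is *hidden*. Let $g_v=2^{2k-d-r}$ for a heavy move and $g_v=\gamma\Delta_v$ for a light move.

A visible pair $(i,j)$ leads to the outcome $u'$ with index $s=\lceil c_i(j)/g_v\rceil$, written $(i,j)\to u'$. This *visible outcome* advances the clock by $sg_v$. A light move has two more outcomes. The outcome $\mathrm{none}(v)$ has index $0$ and leaves the clock unchanged. The outcome $\mathrm{tick}(v)$ has index $1$ and advances it by $(1+3\gamma)\Delta_v$. Ticks will pay for hidden costs.

**Size.** Passing from $u$ through $v$ to an outcome of index $s$ increases the length by
$$1+(k_v-k_u)+\log(1+s),$$
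and by a further $d-k_v+r$ if $v$ is heavy. Only decision nodes of length at most $\Lambda=\lceil K\epsilon^{-10}\log C\rceil$ are given moves, where $K$ is a sufficiently large absolute constant.

A node of length $l$ can be encoded in $O(l\log(1/\epsilon))$ bits: write $k_v-k_u$ and $d-k_v$ in unary, the color in binary, and $s$ in a self-delimiting code. A path has at most $\Lambda+1$ moves, so ranks are at most $\Lambda+1$. Each move has at most $nB+2$ outcomes. Hence the tree has $N\le nB\cdot C^{O(\epsilon^{-11})}$ nodes.

Finally, define $q_{vi}(j)=j\chi_i$ if $c_i(j)\le C_v$, and $q_{vi}(j)=0$ otherwise. This vector does not increase as $v$ moves down a path. By the budget test, $q_{vi}(j)=j\chi_i$ for every hidden state of an item in $A_v$. Also $\mathbb E[f(q_{vi}(\theta(i)))]\le\mathrm{OPT}$, because a policy can select $i$ alone.

### 4.2 Formulation of Continuous Optimization Problem

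We use a variable $y$ for the probability of reaching each node, and a variable $z_{vi}$ for the probability of using $i\in A_v$ at $v$. We put $z_{vi}=0$ for $i\notin A_v$. Let $P$ be the polytope of nonnegative $x=(y,z)$ such that
$$y_{\rm root}=1,\qquad\sum_{v\text{ move at }u}y_v\le y_u,\qquad\sum_{u\text{ outcome of }v}y_u=y_v,\qquad z_{vi}\le y_v,$$
$$y_u=\sum_{(i,j)\to u}z_{vi}\,p_i(j)\quad\text{for each visible outcome $u$ of }v,\tag{2}$$
and, for each light move $v$,
$$y_{\mathrm{tick}(v)}=\sum_iz_{vi}\sum_{j\text{ hidden}}p_i(j)\frac{c_i(j)}{\Delta_v},\qquad\sum_iz_{vi}\,\mu_i(k_v)\le2\epsilon y_v.\tag{3}$$

Fix $x\in P$ and let $\bar z_{vi}=z_{vi}/y_v$. Here and below, $0/0=0$. The polytope allows an item to be used many times on a path, so the objective counts only its first unit of use. For a light move $v$, define recursively
$$Y_{vi}=\sum_{v'\text{ light, strictly above }v}\rho_{v'i},\qquad\rho_{vi}=\min\{\bar z_{vi},\,1-Y_{vi}\}.$$
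For a heavy move, let $\rho_{vi}=\bar z_{vi}$.

We measure marginal values against a random background. It is built from the following independent variables.

- Each outcome $u$ of a move $v$ has a *mark*. For each $(i,j)\to u$, the mark is $(i,j)$ with probability $\rho_{vi}p_i(j)y_v/y_u$, and it then represents the vector $q_{vi}(j)$. With the remaining probability it is empty and represents $0$. This is a distribution by (2).
- Each item has a uniform $U'_i\in[0,1)$ and a state $\theta'(i)\sim p_i$. A light move $v$ *deposits* $\theta'(i)\chi_i$ if $U_i'\in[Y_{vi},Y_{vi}+\rho_{vi})$ and $\theta'(i)$ is hidden at $v$.

For a decision node $u$, let $R_u$ be the join of all marks and deposits on the path to $u$, including the mark of $u$. For a move $v$ and an item $i$, let $R_{vi}$ be the join of the marks above $v$, the deposits of items other than $i$ made strictly above $v$, and the deposits of items $i'<i$ made by $v$. Define
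$$w_{vi}(j)=\mathbb E[f(q_{vi}(j)\mid R_{vi})],\qquad\bar w_{vi}=\sum_jp_i(j)w_{vi}(j).$$
By (1), these weights do not increase as $v$ moves down a path. Our continuous problem is to maximize
$$G(x)=\sum_vy_v\sum_i\rho_{vi}\bar w_{vi}$$
over $x\in P$.

### 4.3 Relation to an Optimal Policy

**Theorem 1.** *For each choice of colors, there is a random path from the root to a decision node, together with an assignment of distinct items to its moves, with the following properties.*

(a) *The probabilities $y^*$ of reaching the nodes and $z^*_{vi}$ of assigning $i$ to $v$ form a point $x^*\in P$.*

(b) *The event that $i$ is assigned to $v$ is independent of $\theta(i)$.*

(c) *Let $O$ be the join of $q_{vi}(\theta(i))$ over the assigned pairs $(v,i)$, and let $V^*=\mathbb E[f(O)\mid\kappa]$. Then $\mathbb E_\kappa[V^*]\ge(1-4\epsilon)\mathrm{OPT}$.*

*Proof.* Run $\pi^*$. Let $o_m$ be its $m$th item and $X_m$ the realized cost. Independently *drop* each step with probability $\epsilon$, and let $D_m$ be the indicator of this event. The policy does not see these coins. Put
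$$S_m=\sum_{l<m}X_l,\qquad\sigma_m=\sum_{l<m}D_lX_l .$$
Let $\Delta_m=2^{k_m}$ be the largest power of two not exceeding $\max\{1,\eta\sigma_m\}$. The budget $\sigma_m$ saved by dropping will absorb the errors of working at level $k_m$.

We build the path as $\pi^*$ runs. A light move may stay *open* for several steps. Step $m$ is processed as follows.

1. Close an open light move with outcome none if its level is below $k_m$, or $o_m$ is heavy at level $k_m$, or its assigned items have total load at least $\epsilon$.
2. If no move is open and the current node has length above $\Lambda$, *give up* and end the path.
3. Let $v$ be the open move, if there is one. Otherwise consider the moves of level $k_m$ at the current node. Let $v$ be the light one if $o_m$ is light, and the one that $o_m$ matches if it is heavy. If $D_m=1$ or $o_m\notin A_v$, go to the next step.
4. Enter $v$ if it is not yet open, and assign $o_m$ to it. If the state is visible, go to its outcome. If it is hidden, go to $\mathrm{tick}(v)$ with probability $X_m/\Delta_m$, and otherwise leave $v$ open.

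When $\pi^*$ stops, we close any open move with outcome none.

An item is assigned before its state is examined, which gives (b). A move closes at its first visible state or tick, so (b) gives (2) and the equation in (3). The items assigned to a light move have total load at most $2\epsilon$. This proves (a). We prove (c) in four steps.

*Step 1: the probability of giving up is at most $\epsilon$.* Since $1+\eta\sigma_m\le3\Delta_m$, a dropped step increases $\log(1+\eta\sigma_m)$ by at least $(\eta/3)\log(1+X_m/\Delta_m)$. This potential never exceeds $\log(2C)$, so
$$\Gamma:=\mathbb E\sum_m\log(1+X_m/\Delta_m)\le\frac{3\log(2C)}{\epsilon\eta}=O(\epsilon^{-3}\log C).$$
For $d\ge k$, concavity gives
$$\log(1+X/2^k)\ge\min\{X/2^d,1\}\log(1+2^{d-k}).$$
Taking $d=k_m$ shows that the expected total load of all steps is at most $\Gamma$. Taking $d=d(o_m)$ shows that the expected sum of $1+d(o_m)-k_m$ over heavy steps is at most $2\Gamma/\epsilon$.

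Next let $N_d$ be the number of heavy steps whose item has class $d$. At these steps $\eta\sigma_m<2^{d+1}$. Hence the sum of $D_m\min\{X_m,2^d\}$ over them is at most $3\cdot2^d/\eta$. Each term has conditional mean at least $\epsilon^22^d$. So, from the start of any step and given the past, the expected number of remaining such steps is at most $N_*=3/(\epsilon^2\eta)$. Summing this bound over the steps themselves gives $\mathbb E[N_d(N_d+1)/2]\le N_*^2$. The ranks of all heavy moves therefore have expected sum $O(\epsilon^{-8}\log(C/\epsilon))$.

A light move is closed by a level increase, a heavy step, accumulated load $\epsilon$, a visible state or tick, or the end of the run. The expected number of light moves is thus at most $\log C+2\Gamma/\epsilon+\Gamma/\epsilon+\Gamma+1$. If step $m$ leads to a visible outcome of index $s$, then
$$\log(1+s)\le\log(1+X_m/\Delta_m)+O(\log(1/\epsilon)),$$
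with an additional $d-k_m+r$ on the right for a heavy move. Level increments sum to at most $\log C$. In total, the final node has expected length $O(\epsilon^{-9}\log C)$. Markov's inequality completes this step.

For Steps 2 and 3, condition on the entire run of $\pi^*$ and fix $m$. The bad events in these steps include the condition that we have not given up by step $m$.

*Step 2: $o_m$ is blocked with probability at most $\epsilon$.* Let $d=d(o_m)$ and fix $r$. Until an item is assigned to the $r$th heavy move of class $d$, the construction does not depend on the colors $\kappa_r(i)$ of items of class $d$. If this assignment occurs before step $m$, its item differs from $o_m$. The two items then have the same $r$th color with probability $\epsilon2^{-r}$. Now sum over $r$.

*Step 3: the clock is small enough.* Let $t$ be the clock of the parent of the move considered at step $m$. Write $\Delta=\Delta_m$ and $\sigma=\sigma_m$. We claim that
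$$t+(12b+1)(\Delta-1)\le S_m\tag{4}$$
fails with probability at most $\epsilon$.

Let $T(a)=\sum_{l<m}\min\{X_l,a\}$. We first show that
$$\Pr[T(\eta\sigma)>2\sigma/\epsilon]\le2\eta.\tag{5}$$
Let $\sigma^\circ$ be the largest positive integer with $T(\eta\sigma^\circ)>2\sigma^\circ/\epsilon$. If none exists, (5) is trivial. The sum $Z=\sum_{l<m}D_l\min\{X_l,\eta\sigma^\circ\}$ has mean $M>2\sigma^\circ$ and variance at most $\eta\sigma^\circ M$. The event in (5) implies $Z\le\sigma\le\sigma^\circ<M/2$. By Chebyshev's inequality, its probability is at most $4\eta\sigma^\circ/M\le2\eta$.

Now condition also on the drop coins, which fixes all levels. If $\Delta=1$, then no tick has occurred and every cost was rounded exactly, so (4) holds. Suppose $\Delta\ge2$, so that $\Delta\le\eta\sigma$. Let $M'$ be the total cost of the undropped light steps $l<m$ with $X_l<\Delta_l$. Toss a tick coin for each of these steps, whether or not it was assigned. By Lemma 2, except with probability $\epsilon/4$, ticks advance the clock by at most
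$$(1+3\gamma)\big((1+\gamma)M'+b\Delta\big)\le(1+5\gamma)M'+2b\Delta.$$

A visible light step has rounding error at most $\gamma\Delta_l\le\gamma\min\{X_l,\Delta\}$. Heavy moves have distinct pairs $(d,r)$, so their rounding errors total at most
$$\sum_{k=0}^{k_m}\sum_{d\ge k}\sum_{r\ge1}2^{2k-d-r}\le4\Delta.$$
Consequently,
$$t+(12b+1)(\Delta-1)\le S_m-\sigma+5\gamma T(\Delta)+15b\Delta.$$
Here $15b\Delta\le\sigma/2$. Outside the event in (5), also $5\gamma T(\Delta)\le\sigma/2$. Since $\epsilon/4+2\eta\le\epsilon$, the claim follows.

*Step 4: the value.* Inequality (4) gives $C_v\ge C-S_m+\Delta-1$. In that case $o_m$ passes the budget test, and $q_{vo_m}(\theta(o_m))=\theta(o_m)\chi_{o_m}$ whenever $o_m$ contributes for $\pi^*$.

Let $\nu_m$ be the gain of $\pi^*$ at step $m$. By (1), $f(O)$ is at least the sum of $\nu_m$ over the steps that precede giving up, are neither dropped nor blocked, and satisfy (4). By Steps 2 and 3, the last three conditions lose at most $3\epsilon\,\mathrm{OPT}$ in expectation.

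We give up before seeing the state of the current item. Given the past, the remainder of $\pi^*$ can also be run from the empty solution. By (1), its expected gain is at most $\mathrm{OPT}$. By Step 1, giving up thus loses at most $\epsilon\,\mathrm{OPT}$. □

### 4.4 Algorithm for the Continuous Optimization Problem

The function $G$ need not be concave. However, each $x\in P$ gives a linear function that is large at $x^*$ and is comparable to $G(x)$ at $x$.

Let $\psi(a)=(e^a-1)/(e-1)$. For a light move, put $\psi^-_{vi}=\psi(Y_{vi})$ and $\psi^+_{vi}=\psi(Y_{vi}+\rho_{vi})$. For a heavy move, put $\psi^\pm_{vi}=0$. For a move $v$ and an outcome $u$ of $v$, define
$$\delta_v=\sum_i\rho_{vi}\sum_{j\text{ hidden}}p_i(j)w_{vi}(j),\qquad\beta_u=\sum_{(i,j)\to u}\frac{\rho_{vi}p_i(j)y_v}{y_u}\,w_{vi}(j),$$
and let $\beta_{\rm root}=0$. With all these coefficients computed from $x$, set
$$L_x(\hat y,\hat z)=\sum_v\hat y_v\delta_v+\sum_u\hat y_u\beta_u+\sum_{v,i}\Big(\hat z_{vi}(1-\psi^+_{vi})+\hat y_v(\psi^+_{vi}-\psi^-_{vi})\Big)\bar w_{vi}.$$

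**Lemma 3.** *For every $x\in P$, we have $L_x(x)\le G(x)/\alpha$ and $L_x(x^*)\ge V^*$.*

*Proof.* At $x$, the first two sums add up to $G(x)$. Consider the third sum. If $\bar z_{vi}>\rho_{vi}$, then $\psi^+_{vi}=1$. So for a light move,
$$\bar z_{vi}(1-\psi_{vi}^+)+\psi_{vi}^+-\psi_{vi}^-\le\int_{Y_{vi}}^{Y_{vi}+\rho_{vi}}\big(1-\psi(a)+\psi'(a)\big)\,da=\frac e{e-1}\rho_{vi}.$$
For a heavy move, the left side equals $\rho_{vi}$. The first claim follows from $1+e/(e-1)=1/\alpha$.

For the second claim, fix a path ending at a decision node $\ell$. Build $R_\ell$ move by move, adding the deposits in item order and then the mark. When a deposit or mark $(i,j)$ is added at $v$, the current vector is at least $R_{vi}$. The event that it is added is independent of $R_{vi}$. By (1),
$$\mathbb E[f(R_\ell)]\le\sum_{v\text{ on the path}}\delta_v+\sum_{u\text{ on the path}}\beta_u.\tag{6}$$

Take the path and assignment of Theorem 1, and sample the background independently of them. Since $R_{vi}\le R_\ell$, monotonicity and (1) give
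$$f(O)\le\mathbb E[f(R_\ell)]+\sum_{(v,i)\text{ assigned}}w_{vi}(\theta(i)),\tag{7}$$
where the expectation is over the background only. By Theorem 1(b), the last sum has expectation $\sum_{v,i}z^*_{vi}\bar w_{vi}$.

For a light move $v$, the number $\psi^+_{vi}$ is the sum of $\psi^+_{v'i}-\psi^-_{v'i}$ over the moves $v'$ on the path up to and including $v$. Each item is assigned at most once, and its weight does not increase along the path. Therefore
$$\sum_{(v,i)\text{ assigned}}\psi^+_{vi}\bar w_{vi}\le\sum_{v\text{ on the path}}\sum_i(\psi^+_{vi}-\psi^-_{vi})\bar w_{vi}.$$
Taking expectations, the third sum in $L_x(x^*)$ is at least $\sum_{v,i}z^*_{vi}\bar w_{vi}$. Together with (6) and (7), this proves the claim. □

**Theorem 2.** *In time polynomial in $N$, $1/\epsilon$, and the input size, one can compute $x\in P$ such that, with probability at least $1-\epsilon$,*
$$G(x)\ge(1-\epsilon)\alpha V^*-\epsilon\,\mathrm{OPT}.$$

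*Proof.* A sample for $w_{vi}(j)$ lies in $[0,f(q_{vi}(j))]$. By Hoeffding's inequality, polynomially many samples and an upward shift give estimates with
$$w_{vi}(j)\le\tilde w_{vi}(j)\le w_{vi}(j)+\frac{\epsilon f(q_{vi}(j))}{nN}.$$
We take enough samples that all estimates below satisfy this with probability at least $1-\epsilon$. Define $\tilde G$ and $\tilde L_x$ from these estimates. The function $\tilde L_x$ has nonnegative coefficients, and $\tilde L_x(x^*)\ge L_x(x^*)\ge V^*$. The first claim of Lemma 3 holds for arbitrary nonnegative weights, so $\tilde L_x(x)\le\tilde G(x)/\alpha$. Moreover, $\tilde G(x)\le G(x)+\epsilon\,\mathrm{OPT}$.

Run the central-cut ellipsoid method (Grötschel, Lovász, and Schrijver 1988) in the affine hull of $P$. At a center outside $P$, cut with a violated constraint. At a center $x\in P$, keep the half-space $\{\hat x:\tilde L_x(\hat x)\ge\tilde L_x(x)\}$. If $\tilde L_x$ is constant on $P$, then $\tilde L_x(x)\ge V^*$ and we stop.

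The set $Q=(1-\epsilon)x^*+\epsilon P\subseteq P$ has volume $\epsilon^{\dim P}\operatorname{vol}(P)$. After polynomially many iterations the ellipsoid has smaller volume, so some $\hat x\in Q$ has been cut off. This must have happened at a center $x\in P$, where
$$\tilde L_x(x)>\tilde L_x(\hat x)\ge(1-\epsilon)V^*.$$
It therefore suffices to return the center in $P$ with the largest $\tilde G$. □

## 5 Rounding Phase

This section turns any $x\in P$ into a policy of value almost $G(x)$. The policy walks down the tree with exactly the probabilities given by $y$.

### 5.1 Proposed Algorithm

To *try* item $i$ at move $v$ means the following. If the actual remaining budget is at least $C_v$, select $i$ and observe its state. Otherwise, draw a state from $p_i$ without selecting $i$. The budget test makes every selection legal. No item will be tried twice, so in both cases we denote the state by $\theta(i)$.

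For a light move, let $\tau_v=y_{\mathrm{tick}(v)}/y_v$ and $\lambda_v=-\ln(1-\tau_v)$. The policy generates the ticks itself, from random numbers drawn in advance. This lets it foresee stretches with too few ticks to pay for hidden costs, and abstain during them.

**Algorithm 1** (Pre-processing and adaptive policy)

*Pre-processing.* Draw the colors, build the tree, and compute $x$ by Theorem 2. Draw a uniform $U_i\in[0,1)$ for each item. For each level, draw a queue of $2\Lambda+3$ independent exponential variables of mean one.

*Adaptive policy.* Start at the root. At a decision node $u$, take move $v$ with probability $y_v/y_u$, and stop with the remaining probability.

If $v$ is heavy, draw $i$ with probability $\bar z_{vi}$ and try it. Declare $(i,\theta(i))$ a *true mark* and go to its outcome.

If $v$ is light, do the following until an outcome is reached.

1. If the head of the queue of level $k_v$ is at most $\lambda_v$, remove it and go to $\mathrm{tick}(v)$. Otherwise subtract $\lambda_v$ from it.
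2. Call $v$ *enabled* if, for every $l\le\Lambda+2$, the first $l$ entries of this queue now sum to at most $(1+\gamma)l+b$.
3. *Examine* the items $i\in A_v$ in increasing order.
   - If $v$ is enabled and $U_i\in J_{vi}:=[(1-\epsilon)Y_{vi},(1-\epsilon)(Y_{vi}+\rho_{vi}))$, try $i$. If its state $j$ is visible, declare $(i,j)$ a *true mark* and go to its outcome.
   - If $i$ gave no true mark, declare at most one *false mark* $(i,j)$ with $j$ visible, using the probabilities (9) below. If one is declared, go to its outcome.
4. Go, with an empty mark, to an outcome $u'\ne\mathrm{tick}(v)$ chosen with probability proportional to $y_{u'}/y_v-\sum_{(i,j)\to u'}\rho_{vi}p_i(j)$.

The intervals $J_{vi}$ along a path are disjoint. An item in $A_v$ for a heavy move $v$ was heavy at all earlier levels and is blocked at all later moves. It therefore belongs to no other set $A_{v'}$ on the path. This confirms that no item is tried twice.

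**False marks.** The *record* consists of the queues, the path so far, the item about to be examined, and the marks with their true or false status. It does not include the $U_i$, the hidden states, or the actual remaining budget. Call an item *spent* if it has given a true mark.

For an unspent item $i$, let $F_i$ be the set of values of $(U_i,\theta(i))$ that would have given a true mark at an earlier examination. The record determines this set. A light item has a visible state with probability at most $\epsilon$, and its intervals are disjoint. Hence the prior probability of $F_i$ satisfies $\Pr[F_i]\le\epsilon$.

At an examination of $i$ at $v$, put
$$\phi_{vi}=1-\tau_v-\sum_{i'<i}\rho_{vi'}\sum_{j\text{ visible}}p_{i'}(j).$$
By (3), $\phi_{vi}\ge1-2\epsilon$. For visible $j$, put
$$a_j=\frac{(1-\epsilon)\rho_{vi}p_i(j)}{1-\Pr[F_i]}\tag{8}$$
if $v$ is enabled and $i$ is unspent, and put $a_j=0$ otherwise. If no true mark occurs, the false mark $(i,j)$ is declared with probability
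$$\frac{\rho_{vi}p_i(j)/\phi_{vi}-a_j}{1-\sum_{j'}a_{j'}}.\tag{9}$$
These numbers are nonnegative because $a_j\le\rho_{vi}p_i(j)$. They sum to at most one because $\sum_{j\text{ visible}}\rho_{vi}p_i(j)\le\epsilon\le\phi_{vi}$.

**Theorem 3.** *For any colors and any $x\in P$, the policy $\pi$ of Algorithm 1 satisfies $f_{\rm avg}(\pi)\ge(1-6\epsilon)G(x)$.*

Our main result follows from Theorems 1, 2, and 3.

**Theorem 4.** *Under Assumption 1, in both the safe and the overflow model, Algorithm 1 has expected value at least*
$$\Big(\frac{e-1}{2e-1}-6\epsilon\Big)\mathrm{OPT}.$$
*Its running time is $C^{O(\epsilon^{-11})}$ times a polynomial in the input size.*

*Proof.* Theorems 1 and 2 give $\mathbb E[G(x)]\ge((1-\epsilon)^2(1-4\epsilon)\alpha-\epsilon)\mathrm{OPT}$. By Theorem 3, the ratio is at least $(1-12\epsilon)\alpha-\epsilon>\alpha-5.7\epsilon$. The remaining slack covers the exponentially small error from sampling the continuous variables with polynomially many bits. The budget is always checked exactly. The running time follows from the bound on $N$. □

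### 5.2 Analysis

We now prove Theorem 3. The *trace* is the record without the queues and without the true or false status of the marks.

**Lemma 4.** *The following statements hold.*

(a) *Given the record, the pairs $(U_i,\theta(i))$ of the unspent items are independent. Each has its prior law conditioned on avoiding $F_i$.*

(b) *The policy reaches $v$ with probability $y_v$. Given this, the marks above $v$ are independent and have the laws of Section 4.2. If $v$ is light, then given these marks, $i\in A_v$ is examined with probability $\phi_{vi}$.*

(c) *Given the trace at an examination, the current light move is enabled with probability at least $1-\epsilon$.*

*Proof.* An examination reveals only whether $(U_i,\theta(i))$ lies in a set determined by the record. If it does, $i$ becomes spent. A heavy move spends one previously untouched item. All other probabilities depend only on the record. This proves (a) by induction.

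By (a), $a_j$ is the conditional probability of the true mark $(i,j)$. So, whatever the record is, an examination produces the mark $(i,j)$ with total probability $\rho_{vi}p_i(j)/\phi_{vi}$. The trace therefore depends on the queues only through the tick tests. By memorylessness, given the trace, the current queue entries are independent exponential variables of mean one.

It follows that, given the trace on arrival at a light move $v$, a tick has probability $\tau_v$. Likewise, item $i$ is examined with probability $\phi_{vi}$, and the mark $(i,j)$ has probability $\rho_{vi}p_i(j)$. Step 4 then gives each outcome $u$ total probability $y_u/y_v$. Heavy moves have the same mark and outcome probabilities by (2). This proves (b).

For (c), let $Z_l$ be the sum of the first $l$ queue entries. Since $-\ln(1-\gamma/2)\le(\gamma/2)(1+\gamma)$, the sequence $\exp(\frac\gamma2(Z_l-(1+\gamma)l))$ is a nonnegative supermartingale starting at one. By the maximal inequality, $v$ fails to be enabled with probability at most $e^{-\gamma b/2}=e^{-1/(2\epsilon)}\le\epsilon$. □

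Consider the moment just before $i$ is examined at a light move $v$, or just before it is tried at a heavy move $v$. Define $\zeta\in[B]^I$ by $\zeta(i')=\theta(i')$ if $i'\ne i$ is unspent and has been tried, and $\zeta(i')=0$ otherwise. Given the record, Lemma 4(a) shows that $\zeta$ has independent components and that, for $j\ge1$,
$$\Pr[\zeta(i')=j]\le\sum_{v'}\rho_{v'i'}\,p_{i'}(j).\tag{10}$$
The sum is over the enabled moves at which $i'$ has been examined and $j$ is hidden. In (10), the factor $1-\epsilon$ in the length of $J_{v'i'}$ cancels the effect of conditioning on avoiding $F_{i'}$.

**Lemma 5.** *Let $H=\sum_{i'}c_{i'}(\zeta(i'))$, and let $\Theta$ be the sum of $\Delta_{v'}$ over the moves above $v$ that ended in a tick. Given the record, the event*
$$\mathcal E=\{H\le(1+3\gamma)\Theta+12b(\Delta_v-1)\}$$
*has probability at least $1-\epsilon$. If $\mathcal E$ holds and $i$ is now tried, then $i$ is selected.*

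*Proof.* If $\Delta_v=1$, all hidden costs so far are zero and $\mathcal E$ holds. Let $\Delta_v\ge2$. By (3) and (10), the conditional mean of $H$ is at most $M=\sum_{v'}\tau_{v'}\Delta_{v'}$. This sum is over the enabled moves up to and including $v$.

Fix a level at which $l$ ticks have occurred, and consider its queue just after the first enabled move of that level. Each later enabled move $v'$ of this level subtracts $\lambda_{v'}\ge\tau_{v'}$ from one of the first $l+1$ entries. Thus the $\tau_{v'}$ of the enabled moves of this level sum to at most
$$1+(1+\gamma)(l+1)+b\le(1+\gamma)l+b+3.$$
Summing over levels gives $M\le(1+\gamma)\Theta+2(b+3)\Delta_v$. By Lemma 2, with probability at least $1-\epsilon$,
$$H\le(1+\gamma)M+b\Delta_v\le(1+3\gamma)\Theta+6b\Delta_v .$$
This implies $\mathcal E$ because $\Delta_v\ge2$.

If $i$ is now tried, it was not tried before. The actual cost so far is then at most $H$ plus the costs of the true marks. The latter total at most $t_u-(1+3\gamma)\Theta$, where $u$ is the parent of $v$. On $\mathcal E$, the remaining budget is therefore at least $C_v$. □

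*Proof of Theorem 3.* If $i$ is selected at $v$ and $q_{vi}(\theta(i))\ne0$, its cost fits in the remaining budget. The final vector thus dominates the join of $q_{vi}(\theta(i))$ over all selections. Add these vectors in order. By (1), a selection of $i$ at $v$ contributes at least
$$f(q_{vi}(\theta(i))\mid\xi\vee\zeta),$$
where $\xi$ is the join of the marks above $v$.

Let $W_{vi}$ be defined like $\bar w_{vi}$, but with the marks above $v$ fixed to those of the current run, so that only the deposits are averaged. By Lemma 4(b), the mean of $W_{vi}$ given that $v$ is reached is $\bar w_{vi}$. By (1), $W_{vi}$ does not increase along a run.

Condition on the record and put
$$h(\zeta)=\sum_jp_i(j)f(q_{vi}(j)\mid\xi\vee\zeta).$$
This function is non-increasing. By (10), $\zeta$ is stochastically dominated by the join of the deposits in $R_{vi}$, so $\mathbb E[h(\zeta)]\ge W_{vi}$. The indicator of $\mathcal E$ is non-increasing in $\zeta$ by Assumption 1. Lemmas 1 and 5 give
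$$\mathbb E[\mathbb 1_{\mathcal E}\,h(\zeta)]\ge(1-\epsilon)W_{vi}.\tag{11}$$

At a heavy move, $\theta(i)$ has law $p_i$ and is independent of $\zeta$. The pair $(v,i)$ therefore contributes at least $(1-\epsilon)y_v\rho_{vi}\bar w_{vi}$ in expectation.

Now let $v$ be light and enabled, and let $i$ be unspent. The set $J_{vi}\times\{j\}$ is disjoint from $F_i$. By Lemma 4(a), $i$ is tried and has state $j$ with probability at least $(1-\epsilon)\rho_{vi}p_i(j)$, independently of $\zeta$. By (11), the expected contribution of $(v,i)$ is at least
$$(1-\epsilon)^2\rho_{vi}\,\mathbb E\big[W_{vi}\,\mathbb 1\{i\text{ is examined at }v,\ v\text{ is enabled},\ i\text{ is unspent}\}\big].\tag{12}$$
Without the condition that $i$ is unspent, the expectation in (12) would be at least $(1-2\epsilon)(1-\epsilon)y_v\bar w_{vi}$, by Lemma 4(b) and (c).

It remains to bound the loss from spent items. If $v$ is light and $\rho_{vi}>0$, then $i$ can have been spent only at an earlier light move $v'$. Given the trace on arrival at $v'$, this happens there with probability at most $\epsilon\rho_{v'i}$. Over the later light moves, the $\rho_{vi}$ sum to at most one, and $W_{vi}\le W_{v'i}$. Hence
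$$\sum_{v\text{ light}}\rho_{vi}\,\mathbb E\big[W_{vi}\,\mathbb 1\{v\text{ is reached with $i$ spent}\}\big]\le\epsilon\sum_{v'\text{ light}}y_{v'}\rho_{v'i}\bar w_{v'i}.$$
Summing (12), the light moves yield at least a fraction $(1-\epsilon)^2(1-4\epsilon)\ge1-6\epsilon$ of their terms in $G(x)$. Adding the heavy moves completes the proof. □

## 6 Linear Objectives

Suppose $f(r)=\sum_if_i(r(i))$, where $f_i\ge0$ and $f_i(0)=0$. In this section neither the $f_i$ nor the $c_i$ need be monotone. In the overflow model, this is the correlated stochastic knapsack problem without cancellation.

**Theorem 5.** *For linear objectives, in both models, a $(1-1/e-O(\epsilon))$-approximation policy can be computed and executed within the time bound of Theorem 4.*

*Proof.* Theorem 1 holds as before, with additivity replacing (1) in Step 4. Define $w_{vi}(j)=f(q_{vi}(j))$. These weights do not increase along a path. Keep only the third sum in $L_x$. Now $V^*=\sum_{v,i}z^*_{vi}\bar w_{vi}$, so the proof of Lemma 3 gives
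$$L_x(x^*)\ge V^*,\qquad L_x(x)\le\frac e{e-1}G(x).$$
Thus Theorem 2 holds with $1-1/e$ in place of $\alpha$.

In the proof of Theorem 3, a selection contributes at least $w_{vi}(\theta(i))$, regardless of the other items. We may therefore take $h=W_{vi}=\bar w_{vi}$. Then (11) follows from Lemma 5 alone, which does not use Assumption 1. The rest of the proof is unchanged. □

## 7 Conclusion

We raised the approximation ratio for CSSMP to $(e-1)/(2e-1)-\epsilon$, and that for its linear case to $1-1/e-\epsilon$, in pseudo-polynomial time and with the exact budget. Both results rest on describing a near-optimal run with $O_\epsilon(\log C)$ bits.

We do not close the gap to the upper bound $1-1/e$ for submodular objectives. The exponent of $C$ in the running time is large, so the result is a theoretical one. Assumption 1 is used only in (11), and it would be interesting to remove it.
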